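# On the Smoothed Convergence Time of Simulated Annealing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulated Annealing (SA) is said to converge when it first visits a globally optimal state. Rajasekaran bounded the time this takes, but on $n$ binary parameters his bound exceeds the cost of exhaustive search. For cost functions with separators of size $s(n)$ he obtained a subexponential bound by using Nested Annealing, an algorithm that must be given the separators.

We determine how much ordinary single-flip SA gains from separators it knows nothing about, once the cost function is perturbed by independent random linear terms of constant size. Suppose that every clause has bounded range, every parameter occurs in a bounded number of clauses, and $s(n)=n^\sigma$ with $0<\sigma<1$. Then, with high probability, slow geometric cooling visits the exact optimum of the perturbed function within $\exp(O(\sqrt{n\,s(n)}))$ steps. The exponent is the geometric mean of those of exhaustive search and Nested Annealing.

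This bound is tight for the class. We construct members of it, with long clauses and uniform perturbations, on which every schedule needs $\exp(\Omega(\sqrt{n\,s(n)}))$ steps, even if it is adaptive and may reheat and restart. We also show that on a sequence of bounded degree graphs, SA is subexponential for all perturbed local cost functions if and only if the graphs have sublinear cutwidth.

## 1 Introduction

### 1.1 Basic Ideas

SA [12] minimizes a cost function by changing one parameter at a time. It accepts every improvement, and it accepts a loss with a probability governed by a temperature $T$.

Two things can delay its arrival at the optimum. The first is a barrier: climbing a height $w$ takes about $e^{w/T}$ steps. The second is competition: the optimum may be hidden among exponentially many states that are nearly as good. Cooling reduces the competition but makes the barriers harder to cross.

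Separators of size $s$ keep the barriers down to $O(s)$, but they do nothing about competition. We show that a random perturbation controls the competition, whatever the original cost function is. After perturbation, the optimum has stationary probability $e^{-O(nT)}$. The convergence time is therefore $\exp(O(s/T+nT))$ up to a polynomial factor, and the best choice of $T$ gives $\exp(O(\sqrt{ns}))$.

One might expect a cleverer schedule to overcome the two obstacles one after the other. We prove that in general no schedule can.

### 1.2 Previous Work

The classical theory [14, 7] concerns convergence in the limit. Rajasekaran [16] studied the time of the first visit to an optimum. For $n$ binary parameters his bound is of order $(ne^{\Delta/T})^n$, where $\Delta$ is the largest change of cost in one move, and he asked for tighter bounds. For Nested Annealing, [16, 17] give the bound $2^{O(s(n))}$, provided that the annealing run on each separator takes time polynomial in its number of states. These papers do not determine what ordinary SA does on separable functions.

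Fast convergence to an exact optimum is known for special problems, such as planted bisection [11] and certain spanning tree instances [21]. Without perturbation, simple structure is not enough. Exact optimization by SA can take superpolynomial time for matchings [18] and for independent sets in trees [5].

The closest positive result is that of Skachkov and Dorn [19]. They use separators to show that the Metropolis process finds $(1-\varepsilon)$-approximate solutions of induced subgraph problems on minor-free graphs in $\exp(O(\varepsilon^{-2}))n^2$ steps. An exact optimum requires $\varepsilon$ of order $1/n$, and there this bound exceeds $2^n$.

Our perturbation model is the form of smoothed analysis [20] used by Beier and Vöcking [1], who bounded the gap between the two best solutions. Counts of nearly optimal solutions appear in the analysis of branch and bound on random integer programs [6, 4]. In particular, [4] has a bound of the same shape as our Lemma 3.1, for linear reduced costs. We need it for an arbitrary cost function, and we obtain it by a shattering argument. Our bound on the spectral gap is the known canonical path argument [10, 2].

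### 1.3 Contents of this paper

Throughout, "optimum" means the optimum of the perturbed function, and $\phi$ bounds the densities of the perturbations. The remaining terms are defined in Sections 2 and 4.1.

**Main Theorem.** *Fix $0<\sigma<1$ and let $1\le\phi\le n^{1-\sigma}/4$. Consider $n^\sigma$-separable cost functions on $n$ binary parameters, with clauses of bounded range and a bounded number of occurrences of each parameter.*

*(a) Perturb any such function by independent linear terms whose coefficients lie in $[-1,1]$ and have densities at most $\phi$. Then SA with a geometric schedule of length $\exp(O(\sqrt{\phi n^{1+\sigma}}))$ converges with high probability, from any start state.*

*(b) There are such functions for which, with coefficients uniform on $[0,1/\phi]$, SA from a uniformly random start needs $\exp(\Omega(\sqrt{\phi n^{1+\sigma}}))$ steps with high probability. This holds for every schedule, including adaptive ones with reheating and restarts.*

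Part (a) is Theorem 4.1 and part (b) is Theorem 4.2. The functions in (b) have clauses of unbounded length, and their separators contain clause nodes. The definition in [16] permits both. At the largest allowed $\phi$, (b) gives $2^{\Omega(n)}$, so the dependence on the perturbation cannot be removed.

Section 3 proves a general upper bound in terms of the *width* of a cost function. One consequence is that SA finds the ground state of the three-dimensional Gaussian Edwards–Anderson spin glass in $\exp(O(n^{5/6}))$ steps with high probability. Section 4 proves the Main Theorem. Section 5 characterizes the bounded degree graphs on which SA is subexponential for all perturbed local cost functions.

### 1.4 Some Definitions and Preliminaries

"With high probability" means with probability tending to 1 as $n\to\infty$. The *range* of a function is its maximum minus its minimum. For a binary vector $u$, $|u|$ is its number of ones.

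A family $\mathcal F\subseteq\{0,1\}^m$ *shatters* a set $S$ of coordinates if its restrictions to $S$ include all $2^{|S|}$ patterns.

**Fact 1.1** (Pajor [15]). *A family $\mathcal F$ shatters at least $|\mathcal F|$ sets, counting the empty set.*

Call a regular multigraph, with loops allowed, a *good expander* if all eigenvalues of its random walk other than the top one have absolute value at most $0.01$. There is a constant $D$ such that $D$-regular good expanders exist on every number of vertices. One takes a fixed power of the lazy walk on a bounded degree expander.

**Fact 1.2** (see [8, Theorem 3.6]). *On a good expander, a random walk of $t$ steps from a uniform vertex stays inside a given set of density $p$ with probability at most $(p+0.01)^t$.*

## 2 A Model for SA

The states are the vectors $x\in\{0,1\}^n$. Let $C$ be the cost function and $C^*$ its minimum. In a step at temperature $T$, SA chooses a parameter uniformly at random and proposes the state $x'$ obtained by flipping it. It accepts with probability $\min\{1,e^{-(C(x')-C(x))/T}\}$. As in [16], the *convergence time* $\tau$ is the first time at which the state has cost $C^*$.

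A *cooling schedule* is a non-increasing sequence of temperatures, fixed before the run. At a constant temperature the transition matrix $P$ is reversible with respect to
$$\pi(x)=\frac{e^{-(C(x)-C^*)/T}}{Z(T)},\qquad Z(T)=\sum_x e^{-(C(x)-C^*)/T}.$$
Note that $Z(T)$ is non-decreasing in $T$. The Dirichlet form of the chain is
$$\mathcal E(h)=\langle h,(I-P)h\rangle_\pi=\frac1{2n}\sum_{(z,z')}\min\{\pi(z),\pi(z')\}\,(h(z)-h(z'))^2,$$
where the sum is over ordered pairs of neighboring states.

**Perturbations.** A *$\phi$-perturbed* cost function has the form
$$C(x)=C_0(x)+\sum_{j=1}^m g_j\,\chi_j(x).$$
Here $C_0$ is an arbitrary fixed function, and the $g_j$ are independent with densities at most $\phi$. The fixed map $\chi:\{0,1\}^n\to\{0,1\}^m$ takes each value at most twice. Except in Corollary 3.1 we use only the case $m=n$ and $\chi_j(x)=x_j$.

**Width.** Suppose $C$ is written as a sum of *clauses*, each a function of some of the parameters. Given an ordering of the parameters, a clause is *cut* at position $i$ if it contains one of the first $i$ parameters and one of the others. We say that $C$ has *width at most $w$* if, for some ordering, the ranges of the clauses cut at any one position sum to at most $w$. Clauses in a single parameter are never cut.

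**Controlled searches.** Our main lower bounds hold for a much larger class of algorithms. A *controlled search* starts at a uniformly random state. At each step it either restarts at a uniformly random state or proposes to flip a uniformly random parameter. It must accept a proposal that strictly lowers the cost. All its other decisions may depend in any way on the perturbed function and on the history of the run.

SA from a uniform start is a controlled search under every schedule, adaptive or not.

## 3 Convergence of SA

We first bound the competition, then the barriers, and then combine the two.

**Lemma 3.1** *Let $C$ be $\phi$-perturbed, and let $N(\eta)$ be the number of states of cost at most $C^*+\eta$. Then for all $\eta\ge0$,*
$$\mathbf E[N(\eta)]\le 2\exp\big(4\sqrt{\phi m\eta}\big).$$

**Proof.** Let $\mathcal F=\{\chi(x):C(x)\le C^*+\eta\}$. By Fact 1.1, $N(\eta)$ is at most twice the number of sets that $\mathcal F$ shatters.

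Fix a set $S$ of $k\ge1$ coordinates, and condition on the $g_j$ with $j\notin S$. We may assume that $\chi$ attains every pattern $a\in\{0,1\}^S$, since otherwise $S$ is never shattered. Put
$$c(a)=\min\Big\{C_0(x)+\sum_{j\notin S}g_j\chi_j(x)\;:\;\chi_S(x)=a\Big\}.$$
The function $c$ does not depend on $g_S$, and the best state with pattern $a$ has cost $c(a)+g_S\cdot a$. Hence $S$ is shattered only if
$$|c(a)-c(a')+g_S\cdot(a-a')|\le\eta\quad\text{for all }a,a'.\tag{1}$$

Let $v$ and $v'$ be two values of $g_S$ that satisfy (1). Let $a$ be the indicator of $\{j:v_j>v'_j\}$, and let $a'$ be its complement. Comparing the two instances of (1) gives
$$\|v-v'\|_1=(v-v')\cdot(a-a')\le2\eta .$$
So the solutions of (1) lie in an $\ell_1$ ball of radius $2\eta$, whose volume is $(4\eta)^k/k!$. The probability that $S$ is shattered is therefore at most $(4\phi\eta)^k/k!$.

There are at most $m^k/k!$ sets of size $k$. Thus
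$$\mathbf E[N(\eta)]\le2\sum_{k\ge0}\frac{(4\phi m\eta)^k}{(k!)^2}\le2\Big(\sum_{k\ge0}\frac{(4\phi m\eta)^{k/2}}{k!}\Big)^2=2e^{4\sqrt{\phi m\eta}}.\qquad\square$$

**Lemma 3.2** *If $C$ is $\phi$-perturbed, then $\mathbf E[Z(T)]\le4e^{8\phi mT}$ for all $T>0$.*

**Proof.** We have $Z(T)=T^{-1}\int_0^\infty N(\eta)e^{-\eta/T}\,d\eta$. Apply Lemma 3.1 and the inequality $4\sqrt{\phi m\eta}\le\eta/(2T)+8\phi mT$, and integrate. □

The next two lemmas use standard arguments; see [10, 2] for the first and, for example, [19] for the second. We include proofs because we need their exact form.

**Lemma 3.3** *If $C$ has width at most $w$, then $\mathrm{Var}_\pi(h)\le n^2e^{2w/T}\mathcal E(h)$ for every function $h$.*

**Proof.** Number the parameters in an ordering that witnesses the width. For states $x,y$ put
$$z^i=(y_1,\dots,y_i,x_{i+1},\dots,x_n),\qquad\bar z^i=(x_1,\dots,x_i,y_{i+1},\dots,y_n).$$
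A clause that is not cut at $i$ contributes equally to $C(z^i)+C(\bar z^i)$ and to $C(x)+C(y)$. These two sums therefore differ by at most $2w$, and
$$\pi(x)\pi(y)\le e^{2w/T}\pi(z^i)\pi(\bar z^i).\tag{2}$$
By the Cauchy–Schwarz inequality,
$$\mathrm{Var}_\pi(h)\le\frac n2\sum_{i=1}^n\sum_{x,y}\pi(x)\pi(y)\big(h(z^{i-1})-h(z^i)\big)^2 .$$

Fix neighbors $z,z'$ that differ in coordinate $i$, and consider the pairs $(x,y)$ with $z^{i-1}=z$ and $z^i=z'$. Such a pair is determined by $\bar z^{i-1}$, and it is also determined by $\bar z^i$. Applying (2) at $i-1$ and at $i$ shows that these pairs have total weight at most $e^{2w/T}\min\{\pi(z),\pi(z')\}$. Summing over $(z,z')$ completes the proof. □

**Lemma 3.4** *Let $C$ have width at most $w$ and range at most $R$. At constant temperature $T$, from any start state,*
$$\mathrm{Prob}[\tau>L]\le\exp\Big(\frac{n+R/T}2-\frac{L}{n^2e^{2w/T}Z(T)}\Big).$$

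**Proof.** Let $O$ be the set of optimal states, so that $\pi(O)\ge1/Z(T)$. If $h$ vanishes on $O$, then $(\mathbf E_\pi h)^2\le(1-\pi(O))\,\mathbf E_\pi h^2$. Hence $\mathrm{Var}_\pi(h)\ge \mathbf E_\pi h^2/Z(T)$, and Lemma 3.3 gives
$$\mathcal E(h)\ge\kappa\,\mathbf E_\pi h^2,\qquad\kappa=\big(n^2e^{2w/T}Z(T)\big)^{-1}.$$

Let $P'$ be the restriction of $P$ to the states outside $O$. It is self-adjoint in $L^2(\pi)$, and its largest eigenvalue is at most $1-\kappa$. Its entries are non-negative, so this eigenvalue is also its norm. For a start state $x\notin O$ we get
$$\pi(x)\,\mathrm{Prob}[\tau>L]^2\le\|(P')^L\mathbf 1\|_\pi^2\le e^{-2\kappa L}.$$
Finally, $\pi(x)\ge2^{-n}e^{-R/T}$. □

**Theorem 3.1** *Let $C$ be $\phi$-perturbed, let $n\ge3$, and fix $w,R>0$. Put*
$$\Lambda=\sqrt{\phi mw},\qquad T^*=\frac{w}{2\Lambda},\qquad L=\big\lceil n^2(n+2R/T^*)e^{13\Lambda}\big\rceil .$$
*With probability at least $1-4e^{-\Lambda}$ over the perturbation, the following holds whenever $C$ has width at most $w$ and range at most $R$.*

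*For every integer $k\ge1$, every cooling schedule that spends $(4L+k)L$ steps at temperatures in $[T^*/2,T^*]$ converges by the end of these steps with probability at least $1-2^{-k}$, from any start state.*

**Proof.** We have $8\phi mT^*=4\Lambda$. By Lemma 3.2 and Markov's inequality, $Z(T^*)\le e^{5\Lambda}$ with probability at least $1-4e^{-\Lambda}$. Assume this event.

For $T\in[T^*/2,T^*]$ we then have $Z(T)\le e^{5\Lambda}$ and $2w/T\le8\Lambda$. By Lemma 3.4, a run of $L$ steps at such a constant temperature misses the optimum with probability at most $e^{-n/2}\le1/4$, from any state.

The steps in question are consecutive. Divide them into $4L+k$ blocks of length $L$. Over all the blocks, $1/T$ increases by at most $1/T^*$. So there are at least $k$ blocks within which it increases by at most $1/(4LT^*)$.

Consider one such block. For any $y\ge0$, the derivative of $e^{-y/T}$ with respect to $1/T$ has absolute value at most $ye^{-y/T^*}\le T^*$. Each acceptance probability in the block is therefore within $1/(4L)$ of its value at the block's first temperature. We can couple the block with a run at that constant temperature so that the two differ with probability at most $1/4$.

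Each of the $k$ blocks thus visits an optimum with probability at least $1/2$, whatever happened before it. □

**Observation.** The algorithm never uses the ordering, and it need not know $T^*$. Geometric cooling from temperature $n$ down to $n^{-2}$ spends a fraction $\Omega(1/\log n)$ of its steps in every interval $[T/2,T]$ inside that range.

**Corollary 3.1** *Fix $\nu\ge2$. On the grid $\{1,\dots,\ell\}^\nu$, with $n=\ell^\nu$, let*
$$C(x)=-\sum_{\text{edges }ij}J_{ij}(-1)^{x_i+x_j},$$
*where the $J_{ij}$ are independent standard Gaussians. Then SA with a geometric schedule of length $\exp(O(n^{1-1/(2\nu)}))$ visits a ground state with high probability.*

**Proof.** Up to a term that does not depend on $x$, the cost is $\sum2J_{ij}\chi_{ij}(x)$, where $\chi_{ij}$ indicates that $x_i\ne x_j$. The grid is connected, so $\chi$ is two-to-one. We may take $m\le\nu n$ and $\phi=1$.

In lexicographic order, at most $2\ell^{\nu-1}$ edges are cut at any position. A Chernoff bound and a union bound over the positions show that, with high probability, the width is $O(n^{1-1/\nu})$ and the range is $O(n)$. Apply Theorem 3.1 with $k=n$. □

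The exponent $\sqrt{nw}$ is already tight for clauses in two parameters, Gaussian perturbations and schedules fixed in advance. The example consists of two-level systems, whose role in slow cooling was pointed out by Huse and Fisher [9].

**Theorem 3.2** *Let $n$ be even and $2\le w\le n$. Split the parameters into pairs, let $C_0$ charge $w$ for each unequal pair, and let the $g_j$ be standard Gaussians. There is an absolute constant $c>0$ such that, with high probability over the perturbation, SA from a uniform start satisfies*
$$\mathrm{Prob}[\tau\le t]\le(t+1)e^{-c\sqrt{nw}}$$
*for all $t$ and all schedules fixed before the run, monotone or not.*

**Proof.** Put $\theta=\sqrt{w/n}$. Call a pair with coefficients $g,g'$ *delicate* if $|g|,|g'|\le1$ and $0<g+g'\le\theta$. With high probability there are $\Omega(\theta n)=\Omega(\sqrt{nw})$ delicate pairs. In the optimum they are all in state $00$.

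Modify the chain so that no delicate pair leaves $00$ or $11$ at a temperature below $\theta$. Such a move raises the cost by at least $w/2$. So the modification affects the first $t$ steps with probability at most $te^{-\sqrt{nw}/2}$. Now condition on which pair is selected at each step. The pairs then evolve independently.

When a delicate pair is selected, it leaves $00$ with some probability $q$ and leaves $11$ with some probability $q'$. Either $q=q'=0$, or $T\ge\theta$ and $q'=e^{(g+g')/T}q\le3q$. From an unequal state it moves to $00$ or to $11$ with probability $1/2$ each.

Let $p_0,p_1,p_2$ be the probabilities of $00$, of $11$, and of an unequal state. Put $\psi=p_1+p_2/2$, so that initially $\psi=1/2$. A selection changes $\psi$ by $(qp_0-q'p_1)/2$, and so it at worst halves $\psi$. If $\psi\le1/8$, then $p_0\ge3/4$ and $p_1\le1/8$, and the change is non-negative.

Hence $\psi\ge1/16$ and $p_0\le15/16$ at all times. Multiply over the delicate pairs and sum over the times $0,\dots,t$. □

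For large $w$ this example has heavy clauses. The next section attains the same exponent with clauses of bounded range, against every controlled search.

## 4 Cost Functions with Small Separators

### 4.1 Definitions

We follow [16]. The *graph* of a cost function has a node for each parameter and for each clause, and it joins each clause to the parameters it contains.

Fix constants $\alpha<1$ and $\beta>0$. A graph with $N\ge1$ nodes is *$n^\sigma$-separable* if its nodes can be partitioned into $V_1,S,V_2$ so that:

- $|S|\le\beta N^\sigma$ and $|V_1|,|V_2|\le\alpha N$;
- no edge joins $V_1$ to $V_2$;
- each of $V_1,V_2$ is empty or induces a graph with the same property.

A cost function is separable if its graph is. It is *$(d,\Delta)$-bounded* if each parameter occurs in at most $d$ clauses and each clause has range at most $\Delta$. We discard constant clauses, so the graph has at most $(d+1)n$ nodes.

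In [16] a clause is a product of functions of single parameters. Our upper bound does not need this restriction, and our lower bound respects it.

### 4.2 The Upper Bound

**Lemma 4.1** *A $(d,\Delta)$-bounded, $n^\sigma$-separable function has width at most $\gamma n^\sigma$, where $\gamma\ge1$ depends only on $d,\Delta,\alpha,\beta,\sigma$.*

**Proof.** List the nodes of $S$, then those of $V_1$ recursively, then those of $V_2$ recursively. Each piece of the recursion occupies an interval of this list. Fix a gap in the list. The pieces with nodes on both sides of the gap are nested, so their separators have at most $\sum_{i\ge0}\beta(\alpha^iN)^\sigma=O(n^\sigma)$ nodes in all.

A clause with parameters on both sides of the gap has an edge that crosses the gap. The smallest piece containing both ends of this edge is one of the nested pieces, and its separator contains one of the two ends. Each separator node accounts in this way for at most $d$ clauses. So the cut clauses have total range $O(n^\sigma)$. □

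**Theorem 4.1** *Let $C_0$ be $(d,\Delta)$-bounded and $n^\sigma$-separable. Let the $g_j$ take values in $[-1,1]$ and have densities at most $\phi$, where $\phi\ge1$. Put*
$$\Lambda=\sqrt{\gamma\phi n^{1+\sigma}},\qquad T^*=\frac{\gamma n^\sigma}{2\Lambda}.$$
*For large $n$, the following holds with probability at least $1-4e^{-\Lambda}$ over the perturbation. For every integer $k\ge1$, every cooling schedule that spends at least $ke^{27\Lambda}$ steps in $[T^*/2,T^*]$ converges with probability at least $1-2^{-k}$, from any start state.*

**Proof.** The linear terms do not affect the width, and the range of $C$ is at most $(d\Delta+1)n$. Apply Theorem 3.1 with $w=\gamma n^\sigma$. Then $L=O(n^3\Lambda e^{13\Lambda})$. Since $\Lambda\ge\sqrt n$, we have $(4L+k)L\le5kL^2\le ke^{27\Lambda}$ for large $n$. □

When $\phi\le n$ and $n$ is large, $[T^*/2,T^*]$ lies inside $[n^{-2},n]$. Taking $k=n$ and using the Observation gives part (a) of the Main Theorem.

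**An Example.** Planar graphs are $\sqrt n$-separable [13]. Consider weighted planar satisfiability with bounded weights and a bounded number of occurrences of each variable. After a perturbation as in Theorem 4.1 with constant $\phi$, SA finds the exact optimum in $\exp(O(n^{3/4}))$ steps with high probability.

### 4.3 A Matching Lower Bound

**Theorem 4.2** *There are absolute constants $d,\Delta$ with the following property. Let $n$ be large, let $s$ be an integer with $1\le s\le n/(\ln n)^3$, and let $1\le\phi\le n/(2s)$. Then there is a $(d,\Delta)$-bounded function $C_0$ on $n$ parameters such that:*

*(i) Each clause is a constant multiple of a conjunction of literals. Deleting $O(s)$ nodes from the graph leaves components of at most two nodes.*

*(ii) Let the $g_j$ be uniform on $[0,1/\phi]$. With high probability over the perturbation, every controlled search satisfies, for all $t$,*
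$$\mathrm{Prob}[\tau\le t]\le(t+1)\,2^{-\sqrt{\phi ns}/300}.$$

For $s=\lceil n^\sigma\rceil$, property (i) implies that $C_0$ is $n^\sigma$-separable. So this theorem gives part (b) of the Main Theorem.

The idea is to split the parameters into $s$ groups. In each group the perturbation leaves about $\sqrt{\phi n/s}$ parameters with a slight preference for the value 1. Setting all of them to 0 costs only $O(1)$, but a search that accepts improvements is very unlikely to do it.

Each group also has a switch that can lock it at zero. The switches support one another only when most of them are on, and in that case they earn a reward large enough to pay for everything. To collect it, the search must overrule about $\sqrt{\phi ns}$ preferences at nearly the same time.

We need a drift lemma and a reward function.

**Lemma 4.2** *Let $F\ge0$ be a function of the state, and let $A,B>0$. Suppose that:*

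- *$F\ge B$ at every optimal state;*
- *the mean of $F$ over all states is at most $A$;*
- *from every state with $F<B$, one proposal increases $F$ by at most $A$ in expectation, under every acceptance rule that accepts all strict improvements.*

*Then every controlled search satisfies $\mathrm{Prob}[\tau\le t]\le(t+1)A/B$.*

**Proof.** Stop the search when $F$ first becomes at least $B$. The expected value of $F$ is initially at most $A$. Each step of the stopped search, whether a restart or a proposal, adds at most $A$ to it. Apply Markov's inequality at time $t$. □

Take a good expander on the vertices $1,\dots,s$. Let $j_1,\dots,j_{200}$ be a random walk on it with $j_1$ uniform. For $u\in\{0,1\}^s$ define
$$Q(u)=6s\;\mathbf E[u_{j_1}u_{j_2}\cdots u_{j_{200}}].$$
Let $\partial_jQ(u)\ge0$ be the amount by which $Q$ falls when $u_j$ is set to 0.

**Lemma 4.3** *We have $Q(1,\dots,1)=6s$, and $\partial_jQ\le1200$ everywhere. If $|u|\le0.9s$, then $Q(u)\le s$, and at most $s/1000$ indices $j$ have $\partial_jQ(u)\ge1$.*

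**Proof.** The first claim is clear. The second holds because the walk visits $j$ with probability at most $200/s$.

If $|u|\le0.9s$, Fact 1.2 gives $Q(u)\le6s(0.91)^{199}\le6\cdot10^{-8}s$. Each walk has at most 200 vertices, so $\sum_j\partial_jQ(u)\le200\,Q(u)\le s/1000$. □

**Proof of Theorem 4.2.**

*The construction.* Put $\ell=\lfloor n/s\rfloor-1$ and $\mu=\sqrt{\phi\ell}$. Note that $\phi\le\ell$ and $\mu/\ln n\to\infty$. For $1\le j\le s$, group $j$ consists of a switch $u_j$ and parameters $a_{j1},\dots,a_{j\ell}$. Any leftover parameters do not occur in $C_0$. Define $Q$ from a $D$-regular good expander, and let
$$C_0=\sum_ju_j-Q(u)+1200\sum_ju_j\Big(1-\prod_{i=1}^{\ell}(1-a_{ji})\Big)-\frac1\mu\sum_{j,i}a_{ji}.$$

The function $Q$ is a sum of $sD^{199}$ conjunctions, each with coefficient $6/D^{199}$. Each switch occurs in at most $200D^{199}$ of them, and each $a_{ji}$ occurs in two clauses of $C_0$. So $C_0$ is $(d,\Delta)$-bounded for absolute constants $d,\Delta$. Deleting the switches and all clauses that contain them proves (i).

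*The perturbation.* Call $a_{ji}$ *critical* if its random coefficient is less than $1/\mu$. This has probability $\phi/\mu\le1$. The number $r_j$ of critical parameters in group $j$ is therefore binomial with mean $\ell\phi/\mu=\mu$. By Chernoff's bound, with probability at least $1-2se^{-\mu/8}=1-o(1)$,
$$\mu/2\le r_j\le2\mu\quad\text{for all }j.$$
Fix such a perturbation.

Let $k_j$ be the number of critical parameters of group $j$ that currently equal 1. The following moves strictly lower the cost, and so they must be accepted.

- **(M1)** Raising a critical parameter of group $j$ from 0 to 1, when $(k_j,u_j)\ne(0,1)$. In this case the long clause does not change.
- **(M2)** Turning $u_j$ off, when $k_j\ge1$ or $\partial_jQ(u)<1$. The change in cost is at most $\partial_jQ(u)-1$ in general, and at most $\partial_jQ(u)-1201$ when $k_j\ge1$.

*The optimum.* The state with all switches on and all other parameters 0 has cost at most $2s-6s=-4s$. A state with $|u|\le0.9s$ has cost at least $-Q(u)-\sum_jr_j/\mu\ge-3s$. So every optimal state has more than $0.9s$ switches on. By (M2), it has $k_j=0$ in each of these groups.

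*The potential.* Put $K=\lfloor\mu/100\rfloor$ and $\lambda=1.02$. Define $F=\prod_jf(k_j,u_j)$, where
$$f(k,u)=\lambda^u(1+2^{K-k})\ \text{ if }(k,u)\neq(0,1),\qquad f(0,1)=2\lambda(1+2^K).$$
Every factor is at least 1, and a single flip multiplies $F$ by at most 4.

The expected change of $F$ in one proposal is $(F/n)\sum_j\delta_j$. Here $\delta_j$ is the sum, over the parameters of group $j$, of the acceptance probability times the relative change in $f(k_j,u_j)$. Only the switch and the critical parameters contribute.

Suppose first that $(k_j,u_j)=(0,1)$. No flip in the group increases $f$, so $\delta_j\le0$. If in addition $\partial_jQ(u)<1$, then (M2) gives $\delta_j\le1/(2\lambda)-1\le-1/2$.

Now suppose that $(k_j,u_j)\ne(0,1)$. Write $k=k_j$ and $p=2^{K-k}/(1+2^{K-k})$. By (M1), each of the $r_j-k$ upward flips contributes exactly $-p/2$. Each of the $k$ downward flips contributes at most $p$, with one exception: the move from $(1,1)$ to $(0,1)$ contributes at most $1+2p\le4p$. The critical parameters together thus contribute at most
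$$p\Big(4k-\frac{r_j-k}2\Big)\le p\,(4.5k-\mu/4).$$

For $k\le K$ this is at most $-0.08\mu$, because $p\ge1/2$. For $K<k\le2K$ it is negative. For $k>2K$ it is at most $9\mu2^{-K}$, which is below $0.001$ for large $n$.

The switch contributes at most $1.04$ at $(0,0)$, and at most $0.02$ at $(k,0)$ with $k\ge1$. At $(k,1)$ with $k\ge1$ it contributes $1/\lambda-1\le-0.019$, by (M2).

For large $n$ we have therefore shown the following bounds.

| State of group $j$ | Upper bound on $\delta_j$ |
|---|---|
| $(k_j,u_j)=(0,1)$ and $\partial_jQ(u)\ge1$ | $0$ |
| any other state with $k_j\le K$ | $-1/2$ |
| $k_j>K$ and $u_j=0$ | $0.021$ |
| $k_j>K$ and $u_j=1$ | $-0.018$ |

*The drift.* We claim that $\sum_j\delta_j\le0$ whenever $2^{Ks/8}\le F\le2^{Ks/2}$.

Let $M$ be the number of groups with $k_j\le K$. These groups have $f\le2^{K+2}$, and the others have $f\le2$. So $Ks/8\le KM+2s$, which gives $M\ge s/10$ for large $n$. A group with $k_j=0$ has $f\ge2^K$, so there are at most $s/2$ such groups.

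If $|u|\le0.9s$, then by Lemma 4.3 at most $s/1000$ groups fall in the first row of the table. Hence
$$\sum_j\delta_j\le-\frac12\Big(\frac s{10}-\frac s{1000}\Big)+0.021s<0.$$
If $|u|>0.9s$, then at least $0.4s$ groups have $u_j=1$ and $k_j\ge1$, and fewer than $0.1s$ groups have $u_j=0$. Hence
$$\sum_j\delta_j\le-0.018(0.4s)+0.021(0.1s)<0.$$
This proves the claim.

*Conclusion.* We apply Lemma 4.2 with $A=4\cdot2^{Ks/8}$ and $B=2^{Ks/2}$. Every optimal state has $F\ge2^{0.9Ks}\ge B$. In a uniformly random state the groups are independent, and
$$\mathbf E[f(k_j,u_j)]\le2\lambda\big(1+2^K(3/4)^{r_j}\big)\le4\lambda.$$
So the mean of $F$ is at most $8^s\le A$. From a state with $F<2^{Ks/8}$, the next value of $F$ is at most $A$. The claim covers the remaining states with $F<B$. Thus
$$\mathrm{Prob}[\tau\le t]\le4(t+1)2^{-3Ks/8}.$$
Since $Ks=(1-o(1))\sqrt{\phi ns}/100$, this proves (ii). □

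## 5 Graphs without Small Separators

In this section we fix a graph $G$ whose $n$ vertices are the parameters, and we ask whether SA is subexponential for all cost functions that are local on $G$.

A function is *$(\rho,\Delta)$-local* if it has the form $\sum_vC_v$, where $C_v$ has range at most $\Delta$ and depends only on the parameters within distance $\rho$ of $v$. The *cutwidth* $\mathrm{cw}(G)$ is the least $w$ such that some ordering of the vertices cuts at most $w$ edges at every position. By the proof of Lemma 4.1, an $n^\sigma$-separable graph of bounded degree has cutwidth $O(n^\sigma)$.

**Theorem 5.1** *Consider a sequence of graphs $G$ of maximum degree at most $d$, with $n\to\infty$.*

*(a) Suppose that $\mathrm{cw}(G)=o(n)$, and fix $\rho,\Delta,\phi$. Perturb any $(\rho,\Delta)$-local function by linear terms whose coefficients lie in $[-1,1]$ and have densities at most $\phi$. Then SA, held at a suitable temperature that does not depend on the function, converges in $e^{o(n)}$ steps with high probability, from any start state.*

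*(b) Suppose that $\mathrm{cw}(G)\ge\varepsilon n$. There are $\rho$ and $c>0$, depending only on $\varepsilon$ and $d$, and a $(\rho,7)$-local function with the following property. For large $n$ and all linear perturbations with coefficients in $[0,1]$, every controlled search satisfies $\mathrm{Prob}[\tau\le t]\le(t+1)e^{-cn}$.*

Every sequence either satisfies the hypothesis of (a) or has a subsequence that satisfies the hypothesis of (b). Sublinear cutwidth is therefore both necessary and sufficient.

**Proof.** (a) Balls are connected, so a ball with vertices on both sides of a position contains an edge that is cut there. Each edge lies in at most $(d+1)^\rho$ balls of radius $\rho$. The width is thus at most $w=1+\Delta(d+1)^\rho\,\mathrm{cw}(G)=o(n)$, and the range is $O(n)$. Apply Theorem 3.1 at temperature $T^*$ with $k=n$.

(b) We first find a large expander inside $G$ by the usual sparse cut decomposition. Put
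$$\zeta=\frac{\varepsilon}{4d},\qquad h=\frac{\varepsilon}{4(1+\log_2(1/\zeta))}.$$
Begin with all the vertices in one piece. Suppose that a piece of size at least $\zeta n$ has a nonempty subset $X$, of at most half its size, that sends fewer than $h|X|$ edges to the rest of the piece. Then split off $X$ and charge those edges equally to its vertices. Repeat while this is possible.

A vertex is charged at most $1+\log_2(1/\zeta)$ times, so at most $\varepsilon n/4$ edges join different pieces. If all the final pieces had fewer than $\zeta n$ vertices, listing them one after another would give $\mathrm{cw}(G)\le\varepsilon n/4+d\zeta n<\varepsilon n$. So some final piece $H$ has $s\ge\zeta n$ vertices and edge expansion at least $h$.

Add loops to make $H$ regular of degree $2d$. The resulting walk is lazy, and by Cheeger's inequality [8] its nontrivial eigenvalues lie in $[0,1-h^2/(8d^2)]$. Hence its $r$th power is a good expander for some $r=r(\varepsilon,d)$.

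Define $Q$ from this expander, write $u$ for the parameters in $H$, and put
$$C_0=|u|-Q(u).$$
Grouping the walks by their first vertex shows that $C_0$ is $(199r,7)$-local.

The state with $u=(1,\dots,1)$ and all other parameters 0 has perturbed cost at most $-4s$. States with $|u|\le0.9s$ have cost at least $-s$. So every optimal state has $|u|>0.9s$.

Let $F=1.1^{|u|}$, and suppose that $0.6s\le|u|\le0.9s$. By Lemma 4.3, at least $0.599s$ downward flips in $H$ are strict improvements, while at most $0.4s$ upward flips exist. The expected change of $F$ is at most
$$\frac Fn\Big(\frac{0.4s}{10}-\frac{0.599s}{11}\Big)<0.$$
The mean of $F$ over all states is $1.05^s\le1.1^{0.6s}$. Lemma 4.2 now applies with $A=1.1^{0.6s+1}$ and $B=1.1^{0.9s}$, and the bound follows. □

For fixed $d\ge3$, a random $d$-regular graph is an expander with high probability [3]. It therefore has linear cutwidth, and case (b) applies to it.

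## 6 Conclusions

We have determined the smoothed convergence time of SA on the class of bounded $n^\sigma$-separable cost functions, up to a constant factor in the exponent. For perturbations of constant size it is $\exp(\Theta(\sqrt{n\,s(n)}))$. Ordinary SA thus exploits separators without being given them, and it beats exhaustive search. On the other hand, no schedule brings it down to the bound $2^{O(s(n))}$ that motivates Nested Annealing.

The lower bound is a statement about the class as a whole. Theorem 4.2 uses long clauses and uniform perturbations, and Theorem 3.2 uses heavy clauses when $w$ is large. We do not know whether the exponent $(1+\sigma)/2$ remains optimal when the clauses have both bounded length and bounded range. For bounded planar functions and constant $\phi$, the optimal exponent lies between $1/2$ and $3/4$; the lower value comes from Theorem 4.2 with $s=1$, whose graph is a tree. Closing this gap is an open problem.
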